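\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\diam}{diam}

\title{On the Diameter of Sets on Which a Norm Is Strongly Quasiconvex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Long and Nam proved that a norm on $\R^n$ can be strongly quasiconvex on a convex set only if that set is bounded. We derive their theorem from one application of the triangle inequality at the midpoint of two arbitrary points. The proof involves no compactness, limit, or derivative, and it bounds the diameter of the set explicitly. We also give a self-contained proof of the converse for the $\ell_p$-norm with $1<p\le2$, and we obtain the best diameter bound for norms and distance functions.
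\end{abstract}

\section{Introduction and Preliminaries}

Many existence and convergence results of convex optimization remain valid under weaker convexity assumptions. One such assumption is strong quasiconvexity, which goes back to Polyak \cite{polyak}. It requires a function to fall, along each segment, below the larger of its endpoint values by an amount quadratic in the length of the segment. The survey \cite{survey} gives an account of the theory and its algorithms.

Norms supply basic examples. Jovanovi\'c \cite{jova} proved that the Euclidean norm has this property on bounded convex sets, and its failure on unbounded ones is recorded, with a reference to his note, in \cite[Example~2]{survey}. Nam and Sharkansky \cite{NS} characterized the Banach spaces whose norm has the property on all bounded convex sets. Long and Nam \cite[Theorem~2.5]{LN} then showed that boundedness is necessary for every norm on $\R^n$. They pass to the closure of the set, extract a convergent sequence of directions, obtain a ray from a description of the horizon cone, and reach a contradiction at infinity through a one-dimensional lemma. Their theorem can also be deduced from the more general result of Lara \cite[Theorem~1]{lara} that strongly quasiconvex functions on convex subsets of $\R^n$ grow at least quadratically at infinity; see also \cite[Theorem~4.2]{NS}.

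Our purpose is to prove the theorem of Long and Nam directly from the definition. The underlying comparison of a quadratic term with a linear one is not new. It is the folklore reason why a Lipschitz strongly convex function has a bounded domain, and Long and Nam apply it along their ray, with a midpoint and the triangle inequality, in \cite[Lemma~2.3]{LN}. The simplification is to make the comparison for an arbitrary pair $x,y$, in such a way that both sides depend only on $x-y$. No ray then has to be constructed.

Section~\ref{sec:norm} contains this proof, followed by the converse for $\ell_p$-norms. Section~\ref{sec:dist} treats distance functions and the best constant, and Section~\ref{sec:conc} summarizes. None of the proofs depends on a cited result.

We write $\|\cdot\|_p$ for the $\ell_p$-norm on $\R^n$, $\mathbb{B}^p_r$ for its closed ball of radius $r$ about the origin, and $\diam C=\sup\{\|x-y\|_2\mid x,y\in C\}$. The symbol $\|\cdot\|$ stands for an arbitrary norm on $\R^n$, and $d_\Omega(x)=\inf\{\|x-w\|\mid w\in\Omega\}$ is the corresponding distance to a nonempty set $\Omega$. As in \cite{LN}, the quadratic term in the next definition is Euclidean.

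\begin{definition}
Let $\sigma>0$. A real-valued function $f$ is \emph{$\sigma$-strongly quasiconvex} on a nonempty convex set $C\subset\R^n$ if
\begin{equation}\label{eq:def}
f(\lambda x+(1-\lambda)y)\le\max\{f(x),f(y)\}-\frac{\sigma}{2}\lambda(1-\lambda)\|x-y\|_2^2
\end{equation}
whenever $x,y\in C$ and $0<\lambda<1$.
\end{definition}

Finally, put $L=\sup\{\|u\|\mid\|u\|_2=1\}$. This number is finite because $\|u\|\le\sum_i|u_i|\,\|e_i\|\le\sum_i\|e_i\|$ when $\|u\|_2=1$, where $e_1,\dots,e_n$ is the standard basis. By homogeneity,
\begin{equation}\label{eq:L}
\|u\|\le L\|u\|_2\quad\text{for all }u\in\R^n.
\end{equation}

\section{The domains of $\sigma$-strongly quasiconvex norm functions}\label{sec:norm}

This section deals first with the necessity of boundedness and then with its sufficiency. The main result is \cite[Theorem~2.5]{LN}, with an explicit bound added.

\begin{theorem}\label{thm:main}
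Let $\sigma>0$, and let $\|\cdot\|$ be any norm on $\R^n$ that is $\sigma$-strongly quasiconvex on a nonempty convex set $C$. Then $\diam C\le 4L/\sigma$. In particular, $C$ is bounded.
\end{theorem}

\begin{proof}
Take $x,y\in C$, labeled so that $\|x\|\le\|y\|$. Applying in turn \eqref{eq:def} with $\lambda=1/2$, the triangle inequality, and \eqref{eq:L}, we get
\[
\frac{\sigma}{8}\|y-x\|_2^2
\;\le\;\|y\|-\Big\|\frac{y+x}{2}\Big\|
\;\le\;\Big\|\frac{y-x}{2}\Big\|
\;\le\;\frac{L}{2}\|y-x\|_2 .
\]
Hence $\|y-x\|_2\le4L/\sigma$.
\end{proof}

\begin{remark}\label{rem:compare}
Besides Lara's growth theorem, two known inequalities for a $\sigma$-strongly quasiconvex function $f$ lead to boundedness, each at an extra cost. The first is
\[
f(x)-f(\bar x)\ge\frac{\sigma}{8}\|x-\bar x\|_2^2,
\]
where $\bar x$ minimizes $f$ on $C$ \cite[Proposition~22]{survey}. To use it, one extends \eqref{eq:def} to the closure of $C$ and proves that a minimizer exists there. The second is
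\[
f'(y;x-y)\le-\frac{\sigma}{2}\|x-y\|_2^2,
\]
valid when $f(x)\le f(y)$ and $f$ is directionally differentiable at $y$ \cite[Proposition~42]{survey}. This is the closest relative of the proof above, but it requires the existence of directional derivatives and a passage to the limit in \eqref{eq:def}. The proof of Theorem~\ref{thm:main} needs none of these steps.
\end{remark}

Long and Nam combine their theorem with \cite[Example~3.8]{NS} to obtain a characterization for $\ell_p$-norms. The next proposition replaces that citation by the standard fact that $|t|^p$ is strongly convex on bounded intervals. We include it for its elementary proof. The case $p=2$ is due to Jovanovi\'c \cite{jova}, and the general statement also follows from the $2$-uniform convexity inequality for $\ell_p$ in \cite{BCL}.

\begin{proposition}\label{prop:lp}
For $1<p\le2$ and $r>0$, the norm $\|\cdot\|_p$ is $\frac{p-1}{r}$-strongly quasiconvex on $\mathbb{B}^p_r$.
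\end{proposition}

\begin{proof}
Take distinct $x,y\in\mathbb{B}^p_r$ and $\lambda\in(0,1)$. Set
\[
z=\lambda x+(1-\lambda)y,\qquad M=\max\{\|x\|_p,\|y\|_p\}\in(0,r],\qquad c=\frac{p(p-1)}{2}M^{p-2}.
\]
The function $g(t)=|t|^p-ct^2$ is continuously differentiable, and
\[
g''(t)=p(p-1)\big(|t|^{p-2}-M^{p-2}\big)\ge0\quad\text{for }0<|t|\le M.
\]
Thus $g$ is convex on $[-M,M]$, an interval containing every coordinate of $x$ and $y$. Sum the inequalities $g(z_i)\le\lambda g(x_i)+(1-\lambda)g(y_i)$ over $i$, and use the identity
\[
\lambda x_i^2+(1-\lambda)y_i^2-z_i^2=\lambda(1-\lambda)(x_i-y_i)^2 .
\]
This gives the first inequality in
\[
c\,\lambda(1-\lambda)\|x-y\|_2^2\;\le\;M^p-\|z\|_p^p\;\le\;pM^{p-1}\big(M-\|z\|_p\big).
\]
The second holds because $t^p$ lies above its tangent line at $M$ for $t\ge0$. Dividing by $pM^{p-1}$ and using $M\le r$, we obtain
\[
\|z\|_p\le M-\frac{p-1}{2r}\lambda(1-\lambda)\|x-y\|_2^2. \qedhere
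\]
\end{proof}

Together, the two results recover \cite[Corollary~2.6]{LN}.

\begin{corollary}
For $1<p\le2$, a nonempty convex set $C\subset\R^n$ is bounded exactly when $\|\cdot\|_p$ is $\sigma$-strongly quasiconvex on it for some $\sigma>0$.
\end{corollary}

\begin{proof}
A bounded set lies in some $\mathbb{B}^p_r$, where Proposition~\ref{prop:lp} applies. The other implication is Theorem~\ref{thm:main}.
\end{proof}

\section{The domains of $\sigma$-strongly quasiconvex distance functions}\label{sec:dist}

Since $\|\cdot\|=d_{\{0\}}$, it is natural to seek the best diameter bound for all distance functions at once. An example shows how large the diameter can be.

\begin{example}\label{ex:sharp}
Fix any norm on $\R^n$ and any $\sigma>0$. Since the Euclidean unit sphere is compact, there is $v$ with $\|v\|_2=1$ and $\|v\|=L$. Let $r=L/\sigma$ and $C=\{tv\mid -r\le t\le r\}$. By Proposition~\ref{prop:lp} with $n=1$ and $p=2$, the function $|t|$ is $(1/r)$-strongly quasiconvex on $[-r,r]$. We have $\|tv\|=L|t|$ and $\|sv-tv\|_2=|s-t|$, so $d_{\{0\}}$ is $\sigma$-strongly quasiconvex on $C$. The diameter of this set is $2L/\sigma$.
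\end{example}

Moving the test point from the midpoint toward an endpoint shows that this example is extremal. The same device underlies the first-order inequality in Remark~\ref{rem:compare}; see \cite[Lemma~1]{KL} and \cite[Theorem~3.1]{exact} for recent forms of that inequality.

\begin{theorem}\label{thm:dist}
Let $\Omega\subset\R^n$ be nonempty and let $\sigma>0$. If $d_\Omega$ is $\sigma$-strongly quasiconvex on a nonempty convex set $C$, then $\diam C\le2L/\sigma$.
\end{theorem}

\begin{proof}
Take distinct $x,y\in C$ with $d_\Omega(x)\le d_\Omega(y)$, and let $z=\lambda x+(1-\lambda)y$ with $0<\lambda<1$. Taking the infimum over $w\in\Omega$ in $\|y-w\|\le\|y-z\|+\|z-w\|$ gives $d_\Omega(y)\le\|y-z\|+d_\Omega(z)$. By \eqref{eq:def} and \eqref{eq:L},
\[
\frac{\sigma}{2}\lambda(1-\lambda)\|y-x\|_2^2\;\le\;d_\Omega(y)-d_\Omega(z)\;\le\;\|y-z\|\;\le\;\lambda L\|y-x\|_2 .
\]
Thus $(1-\lambda)\|y-x\|_2\le2L/\sigma$, and it remains to let $\lambda\downarrow0$.
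\end{proof}

\begin{remark}
In an arbitrary real normed space, strong quasiconvexity is defined with the norm of the space in place of $\|\cdot\|_2$. If diameters are measured in that norm too, the proofs of Theorems~\ref{thm:main} and~\ref{thm:dist} apply unchanged with $L=1$. (Boundedness alone also follows from \cite[Theorem~4.2]{NS}.) An argument through rays is not available in this setting. For instance, the closed convex set $\{x\in\ell_2\mid |x_k|\le k\text{ for all }k\}$ is unbounded, but it contains no ray because each coordinate is bounded on it.
\end{remark}

\section{Conclusions}\label{sec:conc}

From the higher endpoint of a segment to its midpoint, strong quasiconvexity forces a drop that is quadratic in the length of the segment, while the triangle inequality permits only a linear one. This observation proves the theorem of Long and Nam for every norm and every convex set. The same comparison near the endpoint gives the bound $2L/\sigma$, which holds for all distance functions and is attained for every norm on $\R^n$.

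\end{document}
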